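# Stateless Douglas–Rachford Splitting: The Optimal Rate and Leading Constant for Federated Monotone Inclusions with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated splitting methods keep one persistent vector per client, and stationary splittings that call each of $N$ resolvents once per iteration must store at least $N-1$ vectors. We show that, in the worst case, this state saves only a vanishing fraction of the communication rounds. Consider a solvable sum of $N$ maximal monotone operators, with exact local resolvents and full participation. We construct a deterministic $k$-round protocol whose clients retain nothing and whose server stores $\mathrm{polylog}(k)$ vectors, independently of $N$ and the dimension. Its Douglas–Rachford residual is at most $(1+o(1))R/k$, where $R$ is the initial primal–dual distance to the solution set. For even $N$ and large dimension, no deterministic resolvent-based protocol guarantees less than $R/(k+3)$, even with unlimited state and messages. For Lipschitz convex–concave problems on compact domains, the protocol has duality gap $O(1/k)$. A variant that mixes client sampling with full sweeps reaches residual $\varepsilon$ in $\widetilde O(N+\sqrt N R/\varepsilon)$ expected client contacts. The guarantees are asymptotic, and the polylogarithmic factors are large.

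## 1 Introduction

FedSplit, FedDyn, and FedDR handle heterogeneous objectives by giving each client a state that survives between rounds (Pathak & Wainwright, 2020; Acar et al., 2021; Tran-Dinh et al., 2021). Recent relative-error methods keep this design (Dai et al., 2026). Our starting point is the product-space analysis of Douglas–Rachford splitting (DRS) by Anonymous authors (2026). They observe that the average state does not determine the clients' responses, and study how client history should be kept.

Cross-device clients usually cannot keep any history (Kairouz et al., 2021), and moving it to the server costs one vector per client. We therefore ask how many rounds this history saves.

Splitting theory suggests that it is essential. A stationary resolvent splitting that evaluates each resolvent once per iteration needs $N-1$ stored vectors (Ryu, 2020; Malitsky & Tam, 2023, Theorem 3.3). With $O(N)$ vectors, anchored DRS attains residual $R/k$ (Lieder, 2021; Kim, 2021), which is optimal for black-box fixed-point iterations (Park & Ryu, 2022).

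Fast methods with small memory rely on extra structure. Lipschitz convex minimization admits smoothing followed by acceleration (Nesterov, 2005; Woodworth & Srebro, 2016). In bilinear box–simplex games, the large variable has a short closed-form description (Assadi et al., 2022). Neither device applies to general monotone operators. For nonsmooth convex–concave losses, smoothing followed by extragradient steps (Nemirovski, 2004) gives gap only $O(k^{-1/2})$.

**Table 1:** Selected guarantees after $k$ rounds. Assumptions and accuracy measures differ by row.

| Method | Setting | Stored vectors | Guarantee |
|---|---|---|---|
| Anonymous authors (2026), Thm. 2.2 | Smooth convex; stochastic errors | $O(N)$ | Best residual $O(k^{-1/2})$ |
| Malitsky & Tam (2023) | Maximal monotone | $N-1$ | Convergence |
| Anchored DRS | Maximal monotone | $O(N)$ | Residual $R/k$ |
| Smoothing, acceleration | Lipschitz convex | $O(1)$ | Gap $O(1/k)$ |
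| Smoothing, extragradient | Lipschitz convex–concave | $O(1)$ | Gap $O(k^{-1/2})$ |
| Assadi et al. (2022) | Bilinear box–simplex | $O(1)$ | Gap $\widetilde O(1/k)$ |
| **Theorem 2.1** | Maximal monotone | $\mathrm{polylog}(k)$ | **Residual $(1+o(1))R/k$** |

**Contributions.** With exact resolvents and full participation, we show that stateless clients and polylogarithmic server memory attain the optimal deterministic rate of stateful protocols, including its leading constant. We also obtain linear convergence under an error bound, an $O(1/k)$ gap for Lipschitz minimax problems, and a sampled variant.

Clients rebuild their states from a short program held by the server. The main technical result, Proposition 3.2, shows that this program can be shortened at every time scale while losing only a vanishing fraction of the total progress.

## 2 Stateless protocols for federated monotone inclusions

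### 2.1 Problem and protocol model

Let $A_1,\dots,A_N$ be maximal monotone operators on $\mathbb R^d$. We consider

$$\text{find } w\in\mathbb R^d \text{ with } 0\in\sum_i A_iw, \tag{2.1}$$

and assume that a solution exists. The operators may be set-valued and unbounded, and no similarity between them is assumed.

Equip $\mathcal H=(\mathbb R^d)^N$ with the norm $\|z\|^2=N^{-1}\sum_i|z_i|^2$. Identify $\mathbb R^d$ with the consensus subspace, let $\Pi$ project onto it, and put $Q=I-\Pi$. Fix $\beta>0$ and let $\mathbf A$ act as $\beta A_i$ on block $i$. Write $J_M=(I+M)^{-1}$. To each $(y,g)\in\operatorname{gr}\mathbf A$ associate

$$z=\Pi y+Qg,\qquad v=Qy+\Pi g,\qquad c=\Pi(y-g)=\Pi(z-v). \tag{2.2}$$

We call these the *state*, the *residual*, and the *tag*. For gradient operators, $v$ is the natural residual $e_\beta$ of Anonymous authors (2026). It measures both disagreement and the averaged operator value.

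The pairs $(z,v)$ form the graph of a maximal monotone operator $B$, the partial inverse of $\mathbf A$ (Spingarn, 1983). Its resolvent is the DRS map (Eckstein & Bertsekas, 1992). Let $Z=B^{-1}0$ and $R=\operatorname{dist}(z^0,Z)$, where $z^0$ is the initial state. For a shared initial model $z^0=w^0$,

$$R^2=\min\Big\{|w^0-w^\star|^2+\frac{\beta^2}N\sum_i|a_i|^2:\ a_i\in A_iw^\star,\ \sum_ia_i=0\Big\}.$$

A protocol is *stateless with memory $S$* if it obeys the following rules.

- Between rounds, clients retain only their operators. The server retains at most $S$ vectors of $\mathbb R^d$ and $S$ scalars.
- In a round, the server broadcasts its memory. Each client makes at most $S$ exact calls to resolvents $J_{\lambda A_i}$, $\lambda>0$, and returns one vector. The server receives the average.

The protocol *certifies* $(y,g)\in\operatorname{gr}\mathbf A$ if the server ends with $w=\Pi y$ and each client can compute $(y_i,g_i)$ from the last broadcast.

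### 2.2 The optimal rate

**Theorem 2.1 (Stateless upper bound).** *There are universal constants $C,k_0$ such that, for every $k\ge k_0$, some deterministic stateless protocol with at most $k$ rounds and memory $C\log^{29}k$ certifies, on every solvable instance of (2.1), a pair with*

$$\|v\|\le\Big(1+\frac{C}{\log\log k}\Big)\frac Rk,\qquad \|z-z^0\|\le3R. \tag{2.3}$$

*The protocol does not need to know $R$.*

For comparison, a *stateful protocol* has unlimited memory at all parties and unlimited message sizes. It learns about $A_i$ only through adaptive resolvent calls by client $i$, and clients exchange information only between rounds. After $k$ rounds it outputs $p\in\mathcal H$, which may depend on all answers. This output specifies the pair $y=J_{\mathbf A}p$, $g=p-y$.

**Theorem 2.2 (Stateful lower bound).** *Let $N$ be even, $k,S\ge1$, $d\ge N(kS+1)+k+3$, and $z^0=0$. For every deterministic $k$-round stateful protocol with at most $S$ calls per client per round, there is an affine instance of (2.1) with $R\le1$ on which $\|v\|\ge1/(k+3)$.*

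Thus, over unrestricted dimension, both classes have deterministic minimax residual $(1+o(1))R/k$. The proofs appear in Appendices A–D.

**Scope of the guarantee.** The exponent 29 and the threshold $k_0$ are far too large for practical use. The upload is one vector per round, as in DRS, but the broadcast and local work are polylogarithmically larger. The protocol is nonstationary and calls each resolvent several times per round, so it does not contradict the bound of Malitsky & Tam (2023). We assume exact arithmetic, but never encode several vectors in one.

### 2.3 Sampling, minimax problems, and linear convergence

A *contact* is an exchange with a single stateless client. A full round is a sweep of $N$ contacts.

**Theorem 2.3 (Client sampling).** *Let $N\ge2$ and $t\ge1$. Suppose the server may both sample clients uniformly and sweep through them. Some randomized stateless protocol with memory $O(\log^{29}(Nt))$ almost surely certifies a pair with $\|v\|\le3R/t$ and $\|z-z^0\|\le3R$. Its expected number of contacts is*

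$$O\big(\sqrt N\,t\log(Nt)+N\log^{10}(Nt)\big).$$

**Corollary 2.4 (Nonsmooth minimax problems).** *Let $X=X_1\times X_2$ be compact and convex with diameter $D_X>0$. Let each $f_i$ be finite and convex–concave on $\mathbb R^d$, with saddle subgradients of norm at most $G$ on $X$. Take $A_i=\partial f_i+N_X$, $w^0\in X$, and $\beta=D_X/G$. In Theorems 2.1 and 2.3, the output $w$ has duality gap at most $8G\|v\|$ for $N^{-1}\sum_if_i$ on $X$. In particular, $k$ rounds give gap $O(GD_X/k)$.*

Gap $\varepsilon$ therefore costs $\widetilde O(N+\sqrt N\,GD_X/\varepsilon)$ expected proximal calls. Up to logarithms, this matches the high-dimensional lower bound of Woodworth & Srebro (2016), which holds already for minimization with unlimited memory.

**Corollary 2.5 (Finite length and linear convergence).** *Suppose $\operatorname{dist}(z,Z)\le\kappa\|v\|$ for all $(z,v)\in\operatorname{gr}B$ with $\|z-z^0\|\le6R$, where $\kappa\ge2$ is known. Restarting the protocol every $O(\kappa)$ rounds gives states $z^m$ with $\|z^{m+1}-z^m\|\le3R\,2^{-m}$ that converge to a point of $Z$. The first $m$ runs use memory $O(m\log^{29}\kappa)$.*

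Such a $\kappa$ exists for polyhedral operators (Robinson, 1981), which include those of linear and convex quadratic programs.

## 3 Federated algorithms with a compressed history

### 3.1 Records and replay

For $\tau\ge1$ and $c\in\mathbb R^d$, define the *replay map*

$$\mathcal R_{\tau,c}(p)=c+J_{\tau\mathbf A^{-1}}\big(p+(\tau-1)c\big). \tag{3.1}$$

It is nonexpansive and acts blockwise. Since $J_{\tau\mathbf A^{-1}}(p)=p-\tau J_{\mathbf A/\tau}(p/\tau)$, a client evaluates its block with one resolvent call.

The server stores a *record*, which is a list of instructions defining elements of $\mathcal H$. An instruction is the constant $w^0$, a linear combination of two earlier elements, or a replay map applied to an earlier element. Each instruction occupies at most one vector and $O(1)$ scalars. Any client can evaluate its block of every recorded element.

An operator is *admissible* if it has the form

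$$M=\frac{B+\theta(I-a_M)}{1-\theta},\qquad 0\le\theta<1,\quad a_M\text{ recorded}.$$

Each pair $(z,v)\in\operatorname{gr}M$ corresponds to the pair $(z,(1-\theta)v-\theta(z-a_M))\in\operatorname{gr}B$ and inherits its tag. We use this correspondence to pass between admissible operators. For $\sigma>1$ and recorded $a$, put

$$M^{\sigma,a}=\frac{\sigma M+I-a}{\sigma-1}.$$

This operator is $(\sigma-1)^{-1}$-strongly monotone, with zero $J_{\sigma M}a$. Its pair $(z,u)$ corresponds to $(z,v)\in\operatorname{gr}M$ through

$$(\sigma-1)u=z+\sigma v-a. \tag{3.2}$$

**Lemma 3.1 (Replay).** *Let $M$ be admissible.*

1. *The operator $M^{\sigma,a}$ is admissible.*
2. *For recorded $p$, one round and $O(1)$ instructions produce the pair $\mathrm{Round}(M,p):=(J_Mp,\ p-J_Mp)$ and its tag.*
3. *For $\tau\ge1$ there are nonexpansive maps $\mathcal R^M_{\tau,c}$, each costing $O(1)$ instructions, such that every $(z,v)\in\operatorname{gr}M$ with tag $c$ satisfies*
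$$z=\mathcal R^M_{\tau,c}(z+\tau v). \tag{3.3}$$

By (3.3), a resolvent step of any length is described by one tag, however many rounds were needed to find it.

### 3.2 Recursive compression

Fix a large integer $\ell$ and set

$$T=2^\ell,\quad K=\ell^2,\quad s=400K^4,\quad b=Ks,\quad n=10s\ell,\quad \Lambda=3K.$$

Given a base length $1\le\tau_0\le\sqrt T$, define

$$\tau_j=(b+s)^j\tau_0,\qquad \lambda_j=(1-2/K)^{j+1}\tau_j.$$

Under full participation we take $\tau_0=2K/(K+1)$. The base step is then DRS with relaxation just below 2.

**Algorithm 1** Recursive routines. On return, each routine erases those of its instructions on which its output does not depend.

> $\mathrm{Advance}_0(M;z,v)$: return $\mathrm{Round}(M,\ z-(\tau_0-1)v)$.
>
> $\mathrm{Advance}_j(M;z_0,v_0)$, for $j\ge1$:
> 1. For $m=1,\dots,b$, compute $(z_m,v_m)=\mathrm{Advance}_{j-1}(M;z_{m-1},v_{m-1})$, with tag $c_m$.
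> 2. Record $\hat z=\mathcal R^M_{\tau_{j-1},c_b}\circ\dots\circ\mathcal R^M_{\tau_{j-1},c_1}(z_0)$.
> 3. Return $\mathrm{Resolve}_{j-1}(M;\hat z)$.
>
> $\mathrm{Resolve}_j(M;a)$, with $\sigma=s\tau_j$ and $M'=M^{\sigma,a}$:
> 1. Starting from $\mathrm{Round}(M',a)$, apply $\mathrm{Advance}_j(M';\cdot)$ $n$ times. Let $c$ be the last tag.
> 2. Return $\mathrm{Round}(M',\mathcal R^M_{\sigma,c}(a))$, read as a pair of $M$.

Advance replaces each of $b$ runs by one tag, which perturbs the state. It then damps the perturbation with a resolvent step that is $K$ times shorter than the runs combined. We prove the following invariant.

**Property $(\mathrm P_j)$.** Whenever $M$ is admissible and $\mu$-strongly monotone with $1/T\le\mu\le2/(s\tau_j)$, the output $(z',v')=\mathrm{Advance}_j(M;z,v)$ satisfies

$$D:=\|v\|^2-\|v'\|^2\ge2\mu\lambda_j\|v'\|^2,\qquad \|z'+\tau_jv'-z\|\le\Lambda\tau_j\sqrt D. \tag{3.4}$$

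The second inequality says that the run resembles one resolvent step. Its error is controlled by the *decrease* of the squared residual, with a constant that does not grow with $j$.

**Proposition 3.2 (Compression).** *Let $\ell$ exceed a universal constant. Suppose the base routine satisfies $(\mathrm P_0)$ and uses $O(1)$ instructions. Then $(\mathrm P_j)$ holds for every $j$. If $\tau_j\le T$, then $\mathrm{Advance}_j$ makes at most $(1+O(1/\log\ell))\tau_j/\tau_0$ base calls and additional rounds in total. It uses $O(\ell b^2)$ instructions while running and leaves $O(b)$.*

Nested proximal subproblems are familiar from Catalyst (Lin et al., 2015), and error control by dissipated quantities from implicit Euler schemes (Nochetto et al., 2000). The new step is that (3.4) reproduces itself after compression. A constant-factor loss at each level would not suffice, because the number of levels grows with $\ell$.

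### 3.3 The anchored outer loop

**Algorithm 2** Stateless anchored DRS, with recorded start $z^0$ and target $1\le t_\star\le T$.

> 1. Set $t=s\tau_0$ and $(z,v)=\mathrm{Resolve}_0(B;z^0)$.
> 2. While $t<t_\star$:
>    - Take the largest $j$ with $s\tau_j\le t$, and put $\alpha=\tau_j/(t-1)$.
>    - Update the pair by $\mathrm{Advance}_j(B^{t,z^0};\cdot)$.
>    - Replace $t$ by $(1+\alpha)t$.
> 3. Return $(z,v)\in\operatorname{gr}B$.

**Proposition 3.3 (Outer loop).** *Under the assumptions of Proposition 3.2, Algorithm 2 returns a pair with*

$$\|v\|\le\big(2+O(1/\log\ell)\big)R/t_\star,\qquad\|z-z^0\|\le3R.$$

*It makes at most $(1+O(1/\log\ell))t_\star/\tau_0+O(\ell^9)$ base calls and additional rounds, and uses $O(\ell^{29})$ instructions.*

## 4 Conclusion

For federated monotone inclusions with exact resolvents, persistent client state improves neither the order nor the leading constant of the deterministic worst-case round complexity. A server record of polylogarithmic length is enough. We do not know whether a bounded number of vectors suffices, or how small the logarithmic exponent can be. Inexact local solves and nonmonotone operators are not covered.

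## Proof guide

| Result | Location |
|---|---|
| Lemma 3.1; the base step | Appendix A |
| Proposition 3.2 | Appendix B |
| Proposition 3.3; Theorem 2.1 | Appendix C |
| Theorem 2.2 | Appendix D |
| Theorem 2.3 | Appendix E |
| Corollaries 2.4 and 2.5 | Appendix F |

## A Notation and common estimates

### A.1 Standing facts

We use standard resolvent properties (Bauschke & Combettes, 2017, Chapter 23). For maximal monotone $M$, the maps $J_{\sigma M}$ and $I-J_{\sigma M}$ are firmly nonexpansive, and $2J_{\sigma M}-I$ is nonexpansive. Conversely, every everywhere-defined nonexpansive map is such a reflected resolvent.

If $M$ is $\mu$-strongly monotone with $\mu\ge0$, then $J_{\sigma M}$ is $(1+\mu\sigma)^{-1}$-Lipschitz. For $(z,v)\in\operatorname{gr}M$ we have $z=J_{\sigma M}(z+\sigma v)$, so

$$\|z-J_{\sigma M}z\|\le\frac{\sigma\|v\|}{1+\mu\sigma}. \tag{A.1}$$

Also $\|a-J_{\sigma M}a\|\le\operatorname{dist}(a,M^{-1}0)$, since $I-J_{\sigma M}$ vanishes on the zeros of $M$.

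Throughout, $\ell$ is sufficiently large and implied constants are universal. Put $\delta=2/(\ell\log_2\ell)$. If $\tau_j\le T$, then $b\ge\ell^{10}$ gives $j+1\le\ell/\log_2\ell$. Consequently,

$$\lambda_j\ge(1-\delta)\tau_j\ge\tau_j/2,\qquad 2\Lambda^2/s\le\delta^2,\qquad s\tau_0\le T,\qquad n\le b. \tag{A.2}$$

Property $(\mathrm P_j)$ is vacuous when $\tau_j>T$.

### A.2 Proof of Lemma 3.1

*Proof.* The operator $M^{\sigma,a}$ has the admissible form with parameter $\theta+(1-\theta)/\sigma$. Its anchor is a convex combination of $a_M$ and $a$. This proves the first claim.

For a pair of $B$, (2.2) gives

$$z+\tau v+(\tau-1)c=g+\tau y,\qquad z=c+g. \tag{A.3}$$

Since $J_{\tau\mathbf A^{-1}}(g+\tau y)=g$, we obtain $z=\mathcal R_{\tau,c}(z+\tau v)$.

For general $M$, put $\tau'=\tau/(1-\theta+\tau\theta)\in[1,\tau]$ and $\theta'=\tau'\theta\in[0,1)$. If $v_B$ is the residual of the corresponding pair of $B$, then

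$$z+\tau v=p\iff z+\tau'v_B=(1-\theta')p+\theta'a_M.$$

Hence the third claim holds with

$$\mathcal R^M_{\tau,c}(p)=\mathcal R_{\tau',c}\big((1-\theta')p+\theta'a_M\big). \tag{A.4}$$

For the second claim, record $p'=(1-\theta)p+\theta a_M$. Client $i$ computes $y_i=J_{\beta A_i}p'_i$ and $g_i=p'_i-y_i$, and returns $y_i-g_i$. The average is the tag $c$. The associated pair satisfies $z+v_B=p'$, so $z=J_Mp=\mathcal R_{1,c}(p')$. □

### A.3 The base step

**Lemma A.1.** *With $\tau_0=2K/(K+1)$, the base step of Algorithm 1 satisfies $(\mathrm P_0)$.*

*Proof.* Write $\tau=\tau_0\in[1,2)$. The step gives $z'+v'=z-(\tau-1)v$. Therefore

$$r:=z'+\tau v'-z=(\tau-1)(v'-v),\qquad z'-z=-\frac\tau2\Big(v+v'+\frac{v'-v}K\Big).$$

Substituting into $\langle v'-v,z'-z\rangle\ge\mu\|z'-z\|^2$ yields

$$D\ge\frac1K\|v'-v\|^2+\frac{2\mu}\tau\|z'-z\|^2.$$

Thus $\|r\|\le\sqrt{KD}\le\Lambda\tau\sqrt D$. By Cauchy–Schwarz,

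$$\tau^2\|v'\|^2\le\big(\|z'-z\|+\|v'-v\|\big)^2\le\Big(\frac\tau{2\mu}+K\Big)D.$$

Since $2\mu K/\tau\le4K/s\le2/K$, this gives $D\ge2\mu\tau(1-2/K)\|v'\|^2$. □

## B Proof of Proposition 3.2

### B.1 Computing a long resolvent step

**Lemma B.1.** *Assume $(\mathrm P_j)$ and $\sigma=s\tau_j\le T$. For admissible $M$, the output $(z^+,v^+)=\mathrm{Resolve}_j(M;a)$ satisfies*

$$\|z^++\sigma v^+-a\|\le T^{-3}\|a-J_{\sigma M}a\|.$$

*Proof.* Put $\Delta=\|a-J_{\sigma M}a\|$, the distance from $a$ to the zero of $M'$. The first round gives an $M'$-residual of norm at most $\Delta$.

Apply $(\mathrm P_j)$ with $\mu=1/\sigma$. Each call divides the squared residual by at least $1+1/s$. Since $(1+1/s)^s\ge2$, the last pair $(z_n,u_n)$ satisfies $\|u_n\|\le T^{-5}\Delta$.

By (3.2) and (3.3), $z_n=\mathcal R^M_{\sigma,c}(a+(\sigma-1)u_n)$. Hence $\tilde p=\mathcal R^M_{\sigma,c}(a)$ lies within $(\sigma-1)\|u_n\|$ of $z_n$. By (A.1), the final $M'$-residual obeys

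$$\|u^+\|=\|(I-J_{M'})\tilde p\|\le\|\tilde p-z_n\|+\|u_n\|\le\sigma\|u_n\|.$$

Now (3.2) bounds the required norm by $\sigma^2T^{-5}\Delta\le T^{-3}\Delta$. □

### B.2 The induction

Assume $(\mathrm P_{j-1})$, and let $M,\mu$ be as in $(\mathrm P_j)$. Write $\tau=\tau_{j-1}$, $\lambda=\lambda_{j-1}$, and $\sigma=s\tau\le T$. Let $(z^+,v^+)$ be the output, and define

$$D=\|v_0\|^2-\|v_b\|^2,\qquad D^+=\|v_0\|^2-\|v^+\|^2,\qquad \gamma=\frac{\Lambda\sqrt b}s=\frac3{20\sqrt K}.$$

**The replay error.** Put $r_m=z_m+\tau v_m-z_{m-1}$. By $(\mathrm P_{j-1})$, the norms $\|v_m\|$ are nonincreasing. Summing (3.4) and using Cauchy–Schwarz gives

$$D\ge2\mu b\lambda\|v_b\|^2\ge\frac{\|v_b\|^2}T,\qquad \sum_m\|r_m\|\le\Lambda\tau\sqrt{bD}=\gamma\sigma\sqrt D. \tag{B.1}$$

By (3.3), $z_m=\mathcal R^M_{\tau,c_m}(z_{m-1}+r_m)$. The replay maps are nonexpansive, so $\|\hat z-z_b\|\le\gamma\sigma\sqrt D$. Lemma B.1 and (A.1) then give

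$$\|z^++\sigma v^+-\hat z\|\le T^{-3}\big(\|\hat z-z_b\|+\sigma\|v_b\|\big)\le2\gamma\sigma\sqrt D,$$

where we used $T^{-5/2}\le\gamma$. Thus

$$q:=z^++\sigma v^+-z_b\quad\text{satisfies}\quad\|q\|\le3\gamma\sigma\sqrt D. \tag{B.2}$$

**The error enters the squared residual at second order.** Monotonicity gives $\langle v^+-v_b,\ q-\sigma v^+\rangle\ge0$, that is,

$$\|v^+\|^2-\|v_b\|^2+\|v^+-v_b\|^2\le\frac2\sigma\langle v^+-v_b,q\rangle.$$

Put $\epsilon=1/(4K)\ge9\gamma^2$. Young's inequality yields

$$\|v^+\|^2\le\|v_b\|^2+\frac{\|q\|^2}{\sigma^2}\le\|v_b\|^2+\epsilon D,\qquad D^+\ge(1-\epsilon)D. \tag{B.3}$$

Since $2\mu b\lambda\le2\mu\tau_j\le1$, (B.1) and (B.3) imply

$$2\mu b\lambda\|v^+\|^2\le(1+\epsilon)D\le\frac{1+\epsilon}{1-\epsilon}D^+.$$

Moreover,

$$\frac{1-\epsilon}{1+\epsilon}\,b\lambda\ge\Big(1-\frac1{2K}\Big)\Big(1-\frac1K\Big)(b+s)\lambda\ge\lambda_j.$$

This proves the first inequality of (3.4).

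**A run with small decrease is nearly straight.** For $0\le m\le b$, put

$$\xi_m=v_m-v^+,\qquad \nu_m=s+b-m,\qquad \Sigma_m=\sum_{l>m}\|\xi_l\|,\qquad \rho_m=q+\sum_{l>m}r_l.$$

Summing the steps gives

$$z_m-z^+=\nu_m\tau v^++\tau\sum_{l>m}\xi_l-\rho_m. \tag{B.4}$$

By (B.1)–(B.3), $\|\rho_m\|\le4\gamma\sigma\sqrt D\le\frac12\sigma\sqrt{D^+}$. Since $\|v_m\|\le\|v_0\|$, we also have

$$2\langle\xi_m,v^+\rangle=\|v_m\|^2-\|v^+\|^2-\|\xi_m\|^2\le D^+-\|\xi_m\|^2.$$

Insert (B.4) into $\langle\xi_m,z_m-z^+\rangle\ge0$ and use $\nu_m\tau\ge\sigma$. This gives

$$\|\xi_m\|^2\le D^++\|\xi_m\|\Big(\frac{2\Sigma_m}{\nu_m}+\sqrt{D^+}\Big),$$

and hence $\|\xi_m\|\le2\sqrt{D^+}+2\Sigma_m/\nu_m$.

Let $\phi_m=\Sigma_m+2\nu_m\sqrt{D^+}$. The last bound implies $\phi_{m-1}\le\frac{\nu_m+2}{\nu_m}\phi_m$. Starting from $\phi_b=2s\sqrt{D^+}$, the product telescopes to

$$\phi_0\le\frac{2(s+b)(s+b+1)}{s+1}\sqrt{D^+}.$$

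Therefore $\Sigma_0\le\frac{2(s+b)b}{s+1}\sqrt{D^+}\le2K(s+b)\sqrt{D^+}$. Taking $m=0$ in (B.4),

$$\|z^++\tau_jv^+-z_0\|\le\tau\Sigma_0+\|\rho_0\|\le\big(2K+\tfrac12\big)\tau_j\sqrt{D^+}\le\Lambda\tau_j\sqrt{D^+}.$$

This proves $(\mathrm P_j)$.

### B.3 Rounds and memory

Let $W_j$ count the base calls and additional rounds of $\mathrm{Advance}_j$. Then $W_0=1$ and $W_j=(b+n)W_{j-1}+2$. Hence

$$W_j\le(b+n+2)^j\le\Big(1+\frac{10}\ell\Big)^j\frac{\tau_j}{\tau_0}\le e^{10/\log_2\ell}\,\frac{\tau_j}{\tau_0}.$$

The output of Resolve uses its inner loop only through the tag $c$, so it leaves $O(1)$ instructions. The output of Advance uses its $b$ runs only through their tags, so it leaves $O(b)$.

An active routine holds the outputs of at most $b$ completed calls, which take $O(b^2)$ instructions. At most $2j+1=O(\ell)$ routines are active at once. □

## C The anchored iteration

### C.1 Proof of Proposition 3.3

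*Proof.* Let $z^\star$ be the projection of $z^0$ onto $Z$. At the start of an iteration, put

$$x=z-z^0,\qquad q=tv+x,\qquad V=\|q\|^2-\|x\|^2.$$

This is the usual potential for anchored iterations (Diakonikolas, 2020; Park & Ryu, 2022). Monotonicity gives $\langle v,x\rangle\ge\langle v,z^\star-z^0\rangle\ge-R\|v\|$, so

$$V\ge(t\|v\|-R)^2-R^2. \tag{C.1}$$

By Lemma B.1, initially $\|q\|\le T^{-3}R$. Since $z=J_{tB}(z^0+q)$, initially

$$V\le T^{-6}R^2,\qquad\|z-z^\star\|\le(1+T^{-3})R.$$

The choice of $j$, the bound $\alpha\le2\ln(1+\alpha)$, and $2\le t\le2T$ give

$$\frac1{s(b+s)}\le\alpha\le\frac2s\le\delta,\qquad\sum\alpha\le2\ell. \tag{C.2}$$

We show by induction that $V\le R^2$ and $\|z-z^\star\|\le2R$ throughout.

**One iteration.** Primes denote the new values. Put $\tilde q=tv'+x'$ and $E=\|q\|^2-\|\tilde q\|^2$. Apply $(\mathrm P_j)$ with $\mu=1/(t-1)$. By (3.2) and (A.2),

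$$E\ge2\alpha(1-\delta)\|\tilde q\|^2,\qquad x'=x-\alpha\tilde q+r,\qquad\|r\|\le\Lambda\alpha\sqrt E\le\delta\sqrt{\alpha E}. \tag{C.3}$$

The induction hypothesis gives $\|\tilde q\|^2\le\|q\|^2\le10R^2$. Since $z'=J_{tB}(z^0+\tilde q)$, we have $\|x'\|\le R+\|\tilde q\|\le5R$.

Using $q'=\tilde q+\alpha(\tilde q-x')$ and $x=x'+\alpha\tilde q-r$, we expand

$$V'-V=-E+2\alpha\|\tilde q\|^2+\alpha^2\|\tilde q-x'\|^2-2\langle x',r\rangle+\|\alpha\tilde q-r\|^2.$$

By (C.3),

$$\begin{aligned}
2|\langle x',r\rangle|&\le\delta E+\alpha\delta\|x'\|^2,\\
\|\alpha\tilde q-r\|^2&\le2\alpha^2\|\tilde q\|^2+\delta E,\\
2\alpha\|\tilde q\|^2-(1-3\delta)E&\le8\alpha\delta\|\tilde q\|^2.
\end{aligned}$$

With $\alpha\le\delta$, these give $V'-V+\delta E\le210\,\alpha\delta R^2$.

**Closing the induction.** Sum over the iterations so far:

$$V'+\delta\sum E\le(T^{-6}+420\,\delta\ell)R^2=O(1/\log\ell)\,R^2. \tag{C.4}$$

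For large $\ell$, the right side is at most $R^2$, so $V'\le R^2$. By (C.1), also $\sum E\le2R^2/\delta$.

The displacement identity in (C.3) reads $(1+\alpha)z'+\alpha tv'=z+\alpha z^0+r$. Resolvents of $B$ are nonexpansive and fix $z^\star$, so

$$\|z'-z^\star\|\le\max\{\|z-z^\star\|,R\}+\|r\|.$$

By Cauchy–Schwarz, $\sum\|r\|\le\delta(\sum\alpha)^{1/2}(\sum E)^{1/2}\le2\sqrt{\delta\ell}\,R$. Thus $\|z'-z^\star\|\le2R$ for large $\ell$, which closes the induction.

At termination $t\ge t_\star$. The residual bound follows from (C.1) and (C.4), or from the initial bound on $V$ if the loop is empty.

**Rounds and memory.** Each iteration increases $t$ by at least $\tau_j$, so the lengths $\tau_j$ sum to at most $(1+2/s)t_\star$. Initialization costs $n+2=O(\ell^9)$ calls. Proposition 3.2 gives the stated count.

By (C.2), there are $O(\ell sb)$ iterations, each leaving $O(b)$ instructions. Including working space, the record has size $O(\ell sb^2)=O(\ell^{29})$. □

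### C.2 Proof of Theorem 2.1

*Proof.* Take $\ell=\lceil\log_2(2k)\rceil$ and the base step of Lemma A.1, which costs one round. Let $C_1$ bound the implied constants in Proposition 3.3. For large $k$, choose

$$t_\star=\frac{\tau_0\,(k-1-C_1\ell^9)}{1+C_1/\log\ell}=2k\big(1-O(1/\log\ell)\big)\le T.$$

Algorithm 2 then uses at most $k-1$ rounds and gives (2.3). One further round returns $w=\Pi y$. A client needs at most one resolvent call per instruction, plus one for its reply. □

## D Proof of Theorem 2.2

We distribute the signed cyclic shift of Park & Ryu (2022) between two groups, following the odd–even split of Arjevani & Shamir (2015). The directions are chosen by a resisting oracle (Nemirovski & Yudin, 1983).

*Proof.* **The instance.** Let $\nu\in\{k+2,k+3\}$ be even, let $e_1,\dots,e_\nu$ be orthonormal, and put $\xi=\sqrt{8/\nu}$. Define

$$U_1x=\sum_{m\text{ even},\,m<\nu}\langle e_m,x\rangle e_{m+1}-\langle e_\nu,x\rangle e_1,\qquad U_2x=\sum_{m\text{ odd}}\langle e_m,x\rangle e_{m+1}.$$

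Both maps are nonexpansive and have square zero. Give half of the clients the reflected resolvent $2J_{\beta A_i}-I=U_1+\xi e_1$, and the other half $U_2$. This defines affine maximal monotone operators.

By (2.2), the pair specified by $p$ has residual

$$v=\tfrac12(p-\mathsf Tp),\qquad\mathsf T=(2\Pi-I)(2J_{\mathbf A}-I).$$

On the two group means, $\mathsf T$ acts by $(\bar p_1,\bar p_2)\mapsto(U_2\bar p_2,\ U_1\bar p_1+\xi e_1)$.

Consider the point with blocks $\frac\xi2\sum_{m\text{ even}}e_m$ in the first group and $\frac\xi2\sum_{m\text{ odd}}e_m$ in the second. It is fixed by $\mathsf T$, so it lies in $Z$. Its squared norm is $\nu\xi^2/8=1$, whence $R\le1$.

**Outputs orthogonal to $e_\nu$.** Suppose all blocks of $p$ are orthogonal to $e_\nu$. Put $a_m=\langle\bar p_1,e_m\rangle$ for even $m$ and $a_m=\langle\bar p_2,e_m\rangle$ for odd $m$. The corresponding coordinates of the group means of $p-\mathsf Tp$ are

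$$a_1+a_\nu-\xi,\quad a_2-a_1,\quad\dots,\quad a_\nu-a_{\nu-1}.$$

They sum to $2a_\nu-\xi=-\xi$, so their squares sum to at least $\xi^2/\nu$. Averaging within groups does not increase the norm. Therefore $\|v\|^2\ge\xi^2/(8\nu)=1/\nu^2$.

**Hiding $e_\nu$.** Consider a client with reflected resolvent $U+f$, where $f=\xi e_1$ or $f=0$ according to its group. A query $x$ with parameter $\lambda\beta$ has answer $\frac12(p'+Up'+f)$, where

$$x=\tfrac{1+\lambda}2p'+\tfrac{1-\lambda}2(Up'+f).$$

Since $U^2=0$ and $Uf=0$, we get $Ux=\frac{1+\lambda}2Up'$. The answer is thus determined by $\lambda$, $x$, $Ux$, and $f$.

Fix $e_1$ in advance. Each later direction will be chosen orthogonal to the earlier directions and to all queries made before it is chosen.

Suppose $e_1,\dots,e_m$ are fixed at the start of round $m\le k$. First run the group whose map reads the coordinate $e_{m+1}$. Its queries will be orthogonal to all unchosen directions, so its answers need only $e_1,\dots,e_m$. Then choose $e_{m+1}$ and run the other group, whose answers need only $e_1,\dots,e_{m+1}$. This order is legitimate because clients do not communicate within a round.

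After round $k$, choose $e_{k+2},\dots,e_\nu$ orthogonal also to all output blocks. The dimension assumption permits all these choices. The completed instance agrees with every answer given, and $\|v\|\ge1/\nu\ge1/(k+3)$. □

## E Proof of Theorem 2.3

Take $\tau_0=h=\lceil\sqrt N\rceil$. Let $\ell$ be the larger of $\lceil\log_2(4Nt)\rceil$ and a large universal constant, so that $2\le h\le\sqrt T$. Only the base routine changes.

**Lemma E.1 (Sampled resolvent).** *For admissible $M$ and recorded $z$, there is a routine that uses $O(1)$ additional memory and $O(N\ell)$ expected contacts, and almost surely returns a recorded pair $(z',v')\in\operatorname{gr}M$, with its tag, such that*

$$\|z'+hv'-z\|\le T^{-3}\Delta,\qquad\Delta:=\|z-J_{hM}z\|.$$

*Proof.* **The tag equation.** Let $z^e=J_{hM}z$ and $v^e=(z-z^e)/h$, with tag $c^\star$. By (A.4), $\mathcal R^M_{h,c}(z)=\mathcal R_{\tau,c}(p)$ for some recorded $p$ and $1\le\tau\le h$. Define

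$$F_i(c)=c-p_i+(\tau+1)J_{\tau(\beta A_i)^{-1}}\big(p_i+(\tau-1)c\big),\qquad F=N^{-1}\sum_iF_i.$$

Applying $\Pi$ to (A.3) gives $F(c^\star)=0$.

By firm nonexpansiveness, an increment $G$ of the last term of $F_i$ over a displacement $e$ satisfies $|G|^2\le(\tau^2-1)\langle G,e\rangle$. Hence $0\le\langle G,e\rangle\le(\tau^2-1)|e|^2$. It follows that $F_i$ is 1-strongly monotone and

$$|F_i(c)-F_i(c')|^2\le h^2\langle F_i(c)-F_i(c'),c-c'\rangle. \tag{E.1}$$

Put $\psi(c)=\langle F(c),c-c^\star\rangle$. Then $|c-c^\star|^2\le\psi(c)\le h^2|c-c^\star|^2$.

Start from the tag $c_0$ of $\mathrm{Round}(M,z)$. The tag of a round is nonexpansive in its input, and $c^\star$ is the tag for the input $z^e+v^e$. Hence $|c_0-c^\star|\le(1-1/h)\Delta\le\Delta$.

**Variance reduction.** We use SVRG (Johnson & Zhang, 2013; Palaniappan & Bach, 2016). An epoch starts at $\tilde c$ and computes $F(\tilde c)$ by a sweep. It then takes $13h^2$ steps

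$$c^+=c-\frac1{5h^2}\big(F_i(c)-F_i(\tilde c)+F(\tilde c)\big)$$

with independent uniform $i$, and returns the starting point of a uniformly chosen step. An epoch costs $O(N)$ contacts.

By (E.1), the bracket has second moment at most $2h^2(\psi(c)+\psi(\tilde c))$. Conditionally on the past,

$$\mathbf E|c^+-c^\star|^2\le|c-c^\star|^2-\frac8{25h^2}\psi(c)+\frac2{25h^2}\psi(\tilde c).$$

Summing shows that an epoch multiplies $\mathbf E\psi$ by at most $51/104<1/2$. By Markov's inequality, $O(\ell)$ epochs give

$$|c-c^\star|\le T^{-3}\Delta/(3h^2) \tag{E.2}$$

with probability at least $1/2$.

**Verification.** Compute $\mathrm{Round}(M^{h,z},\mathcal R^M_{h,c}(z))$ and read it as a pair $(z',v')$ of $M$. Its input lies within $h|c-c^\star|$ of the zero $z^e$ of $M^{h,z}$. By (3.2), $r=z'+hv'-z$ satisfies $\|r\|\le h^2|c-c^\star|$.

Two sweeps compute $\|r\|$ and $\|z'-z\|$. Accept if $\|r\|\le\frac12T^{-3}\|z'-z\|$. Otherwise erase the attempt and repeat.

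Since $z'=J_{hM}(z+r)$, the norm $\|z'-z\|$ differs from $\Delta$ by at most $\|r\|$. Thus acceptance implies the claimed bound, and (E.2) implies acceptance. The expected number of attempts is at most two. □

*Proof of Theorem 2.3.* We verify $(\mathrm P_0)$ for this routine. Let $(z,v)$ be the input and put $\chi=\mu h\in[1/T,1]$. By (A.1), $\|r\|\le T^{-3}h\|v\|$. Since $hv'=(I-J_{hM})(z+r)$,

$$\|v'\|\le\Big(\frac1{1+\chi}+T^{-3}\Big)\|v\|\le\frac{\|v\|}{\sqrt{1+2\chi}}.$$

The last step uses $(1+2\chi)^{-1/2}-(1+\chi)^{-1}\ge\chi^2/13$ on $[0,1]$.

It follows that $D\ge2\mu h\|v'\|^2$ and $D\ge\|v\|^2/(2T)$. The latter gives $\|r\|\le h\sqrt D$. So $(\mathrm P_0)$ holds for every accepted output, and Proposition 3.3 applies pathwise with $t_\star=t$.

There are $O(t/h+\ell^9)$ calls, a deterministic number. Each has conditional expected cost $O(N\ell)$, which gives the stated bound. □

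## F Proofs of the corollaries

*Proof of Corollary 2.4.* At a saddle point $w^\star$, there are $a_i\in\partial f_i(w^\star)$ whose mean satisfies $-\bar a\in N_X(w^\star)$. Then $a_i-\bar a\in A_iw^\star$, and these vectors have mean zero and mean square at most $G^2$. Thus $R\le\sqrt2D_X$.

Every $y_i$ lies in $X$, so $w\in X$. Fix $w'\in X$, and let superscripts denote the two players' components. Convexity, concavity, and the normal-cone inequality give

$$f_i(y_i^1,w'^2)-f_i(w'^1,y_i^2)\le\beta^{-1}\langle g_i,y_i-w'\rangle.$$

By (2.2), the right sides average to $\beta^{-1}\langle v,z-w'\rangle$. This is at most $6G\|v\|$, because $\|z-w'\|\le3R+D_X\le6D_X$. Replacing each $y_i$ by $w$ changes the average of the left sides by at most $2G\|Qy\|\le2G\|v\|$. Take the supremum over $w'$. □

*Proof of Corollary 2.5.* Proposition 3.3 allows any recorded start. Choose $k=O(\kappa)$ with $k\ge4\kappa$, large enough that (2.3) holds with a factor of at most 2. Let $z^{m+1}$ be the output state of a run started at $z^m$, and put $R_m=\operatorname{dist}(z^m,Z)$.

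Suppose $R_l\le2^{-l}R$ for $l\le m$. By (2.3), $\|z^{l+1}-z^l\|\le3R_l$, so $\|z^{m+1}-z^0\|\le6R$. The error bound then gives $R_{m+1}\le2\kappa R_m/k\le R_m/2$.

By induction the sequence has finite length, and its limit lies in the closed set $Z$. Each run adds $O(\log^{29}\kappa)$ instructions to the record. □
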